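# Learning the Observation Noise of a Markov Decision Process Under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markov decision process (MDP) with known transitions whose state is observed through an unknown confusion matrix. Feedback can make this matrix impossible to learn, even when repeating any single action would identify it. We prove that this failure is exceptional. Take any finite MDP and mix its dynamics, with weight $\theta$, with one fixed explicit disturbance. Take any confusion matrix that has full row rank, or that has positive entries and two different rows. For all but finitely many $\theta$, every history-dependent policy then identifies the matrix globally, with a Lipschitz bound that is uniform over policies. The number of actions is arbitrary, and the observations may be binary. In particular, the conclusion holds for almost every MDP. As consequences, the Bayesian posterior contracts at rate $T^{-1/2}$ under every policy, and a controller that never explores and never observes a reward has regret $O(\sqrt T)$.

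## 1 Introduction

In robotics, navigation and process control, the dynamics of a system are often better understood than its sensors. One would like to calibrate the sensors during normal operation. Afsharrad and Lall [1] formalized this task as the estimation of a confusion matrix in a known finite MDP. Their first method repeats actions for long periods. Their second is Bayesian and leaves the actions free, but has no convergence guarantee. They ask for a general theory of identifiability, and whether their second-order method can be surpassed.

The difficulty with free actions is feedback. It is classical that an adaptive controller can settle on a wrong model that its own actions never contradict [2, 3]. Without feedback, the identifiability of hidden Markov models is well understood [4, 5, 6]. With feedback, the guarantees in [7, 8] use randomized actions or exploration phases. The recent bounds of Zhang, Amin, Zhang and Jaillet [9] allow fewer observations than states, but require each action, or suitable action strings, to have probability bounded below. The analysis of posterior sampling in [10] assumes separation of the models or concentration of the estimates.

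The closest work on deterministic policies is by Russo, Metelli and Restelli. They treat belief-based policies with a known sensor [11] and later with an unknown one [12]. Both results need a sensor of full rank, and in the protocol of [11] the action is fixed before the current state is observed. When the action may depend on that observation, no method that treats the dynamics as unknown can succeed under all policies (Section 5).

In this work we show that known dynamics make exploration unnecessary, apart from isolated exceptions. The sensor is prescribed rather than generic. It is separated from all competing sensors at once, under all policies and all initial distributions. Smoothed analysis of greedy contextual bandits [13] has a similar message in a different model.

The proofs deform the MDP, through complex parameter values, to one in which all actions coincide and feedback has no effect. The main task is to show that a wrong sensor can neither escape to infinity nor merge with the true one along the way. We borrow the use of finite unions of subspaces from weighted automata [14], the similarity of equivalent realizations from hidden Markov models [5], and a principal-minor argument from Friedland [15]. The statistical and control consequences adapt techniques of [16] and [17].

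## 2 Problem Formulation

The states are $S=\{1,\dots,n\}$, the actions are $A=\{1,\dots,m\}$, and the observations are $Y=\{1,\dots,k\}$, with $n,k\ge2$. The setting of [1] is $k=n$. The transition matrices $P(a)$ are known. The *sensor*, or confusion matrix, is an unknown $n\times k$ stochastic matrix $C$. At time $t$ the controller observes $y_t$, drawn from row $s_t$ of $C$. It then chooses $a_t$, and $s_{t+1}$ is drawn from row $s_t$ of $P(a_t)$.

Distributions are row vectors, and $\mathbf 1$ is the column of ones. A matrix is *positive* if all its entries are. We use the norm $\|C\|=\max_i\sum_y|C_{iy}|$. Let $D_y$ be the diagonal matrix formed from column $y$ of $C$, and define $D'_y$ from $C'$ in the same way.

A deterministic policy $\tau$ sets $a_t=\tau(y_0,\dots,y_t)$. A general policy may also use an independent random seed. If $s_0\sim b$, the first $L$ observations have law

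$$\mathbb P^{\tau,L}_{C,b}(y_0,\dots,y_{L-1})=b\,D_{y_0}P(a_0)\cdots D_{y_{L-1}}P(a_{L-1})\mathbf 1 .$$

**Definition.** The dynamics $P$ *calibrate* $C$ in $L$ steps if there is $\gamma>0$ such that

$$\big\|\mathbb P^{\tau,L}_{C,b}-\mathbb P^{\tau,L}_{C',b'}\big\|_1\ \ge\ \gamma\,\|C-C'\| \tag{1}$$

for all deterministic policies $\tau$, all sensors $C'$ and all distributions $b,b'$.

Nothing is assumed about the rank or the support of $C'$. Since $b$ and $b'$ are arbitrary, (1) applies again after every history.

## 3 Main Results

### 3.1 Identification Under Arbitrary Feedback

We begin with the obstruction. Let

$$P(1)=\begin{bmatrix}0.6&0.4\\0.2&0.8\end{bmatrix},\quad P(2)=\begin{bmatrix}0.8&0.2\\0.4&0.6\end{bmatrix},\quad C=\begin{bmatrix}0.75&0.25\\0.25&0.75\end{bmatrix}. \tag{2}$$

All three matrices are invertible. The two stationary distributions differ, which is the uniqueness condition of [1]. However, $b=(\frac12,\frac12)$ satisfies $bD_yP(y)=b/2$ for both $y$. Under the policy $a_t=y_t$, the observations are therefore independent fair coin flips. They cannot be told apart from those of a sensor that ignores the state.

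Our main results say that such coincidences are isolated. Let $Q(1),\dots,Q(m)$ be arbitrary stochastic matrices, and let $P_0$ be a further stochastic matrix. Define

$$P_\theta(a)=(1-\theta)Q(a)+\theta P_0,\qquad 0\le\theta\le1. \tag{3}$$

Thus, with probability $\theta$, the state moves according to the disturbance $P_0$. The controller is never told when this happens.

**Theorem 1.** *Let $P_0$ be positive and invertible, and suppose that it commutes with no permutation matrix other than $I$. Let $C$ have rank $n$, and let $Q$ be arbitrary. Then, for all but finitely many $\theta$, the dynamics $P_\theta$ calibrate $C$ in four steps.*

The proof is in Section 4.2. The theorem covers every invertible confusion matrix, including those with zero entries. The condition on permutations is necessary, as the choice $Q(a)=P_0$ shows.

We next remove the rank assumption. For $B\subseteq S$, let $E_B$ be the diagonal projection onto the coordinates in $B$. Call $P_0$ *separating* if it is positive, all its principal minors are nonzero, and every nonempty proper subset $B$ satisfies:

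- **(S1)** $I$, $P_0$ and $E_B$ generate the algebra of all $n\times n$ matrices.
- **(S2)** $\operatorname{tr}(E_BP_0)\ne\operatorname{tr}(E_{B'}P_0)$ whenever $B'\neq B$ and $|B'|=|B|$.

These conditions involve neither $C$ nor $Q$. By (S2), a separating matrix has distinct diagonal entries, so it also satisfies the assumptions of Theorem 1.

**Theorem 2.** *There is $L=L(n,m,k)$ with the following property. Let $P_0$ be separating, let $C$ be positive with at least two different rows, and let $Q$ be arbitrary. Then, for all but finitely many $\theta$, the dynamics $P_\theta$ calibrate $C$ in $L$ steps.*

The proof is in Section 4.3. One noisy bit per step is thus enough, whatever the numbers of states and actions. Both theorems apply in particular to all sufficiently small $\theta>0$.

**Theorem 3.**

*(a) The following disturbance is separating: from state $i$, move to a uniformly random state with probability $2^{-i}$, and otherwise stay.*

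*(b) Let $C$ be as in Theorem 1 or Theorem 2. Then Lebesgue-almost every $P$ calibrates $C$. The same holds within the set of dynamics whose actions share a prescribed positive stationary distribution $\pi$, unless $n=2$ and $\pi$ is uniform.*

The proof is in Section 4.4. For two states, a common stationary distribution leaves the second-order method of [1] with two solutions. If that distribution is not uniform, then for almost all such dynamics four consecutive observations remove the ambiguity under every policy. For a repeated action, identifiability already follows from [6]. If the distribution is uniform, every $P(a)$ commutes with the exchange of the two states, and no method can remove the ambiguity.

### 3.2 The Bayesian Method

Fix a positive distribution $\mu$ on $S$. Fix a prior $p_0$ on the polytope of all sensors, with density bounded above and away from zero. For each candidate $C'$, set $b_0^{C'}=\mu$ and update

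$$p_{t+1}(C')\propto\big(b_t^{C'}D'_{y_t}\mathbf 1\big)\,p_t(C'),\qquad b_{t+1}^{C'}\propto b_t^{C'}D'_{y_t}P(a_t).$$

This is the exact posterior, and computing it requires no knowledge of the policy. The recursions of [1] instead share one belief among all candidates. We make no claim about that approximation.

**Theorem 4.** *Suppose that all $P(a)$ are positive, $C$ has no zero column, and $P$ calibrates $C$. There are $K,c>0$ such that for every policy, every initial distribution, every $T\ge1$ and every $r>0$,*

$$\mathbb E\;p_T\{C':\|C'-C\|\ge r\}\le Ke^{-cTr^2}.$$

*In particular, the posterior mean $\hat C_T$ satisfies $\mathbb E\|\hat C_T-C\|^2=O(1/T)$, uniformly over policies.*

The proof is in Section 4.5.

### 3.3 Control Without Exploration

Let $R(s,a)\in[0,1]$ be a known reward function whose realized values are never observed. Split the horizon $T$ into epochs of lengths $1,2,4,\dots$, shortening the last to fit. At the start of each epoch, compute the posterior mean. Then follow a deterministic policy that would be optimal for that epoch if this mean were the true sensor and $\mu$ the initial distribution.

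**Theorem 5.** *Under the assumptions of Theorem 4, the expected total reward of this controller is within $O(\sqrt T)$ of that of the best history-dependent policy designed with knowledge of $C$.*

The proof is in Section 4.6.

## 4 Proofs

### 4.1 Preliminaries

We use two classical facts.

- **Chevalley's theorem, for one parameter.** If a finite Boolean combination of polynomial equations in complex variables $(\theta,v)$ has a solution $v$ for infinitely many $\theta$, then it has one for all but finitely many $\theta$. In particular, it has solutions along a sequence $\theta\to1$.
- **Burnside's theorem.** A semigroup of complex $n\times n$ matrices that contains $I$ and has no invariant subspace other than $0$ and $\mathbb C^n$ spans all matrices.

We treat finite and infinitesimal changes of $C$ together. Let $\epsilon$ be a scalar, and let $\Delta$ be an $n\times k$ matrix with $\Delta\mathbf 1=0$. Let $\Delta_y$ be the diagonal matrix formed from its column $y$, and put $D'_y=D_y+\epsilon\Delta_y$. On pairs of row vectors, define

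$$(x,z)\,G_{y,a}=\big(xD_yP(a),\ x\Delta_yP(a)+zD'_yP(a)\big). \tag{4}$$

Given a policy $\tau$ and a word $w$ of observations, let $(x_w,z_w)$ be the result of applying these maps along $w$, with the actions chosen by $\tau$. Then $x_w$ evolves by the matrices $D_yP(a)$, and

$$x'_w:=x_w+\epsilon z_w$$

evolves by the matrices $D'_yP(a)$. For two sensors and two initial distributions, $\epsilon z_w\mathbf 1$ is therefore the difference between the two probabilities of $w$.

A *hidden perturbation of depth $L$* consists of a policy $\tau$ and real $(\epsilon,\Delta,x,z)$ such that:

1. $\Delta\ne0$ and $\Delta\mathbf 1=0$;
2. $z_w\mathbf 1=0$ for all $|w|\le L$;
3. either $x\neq0$, or $x=0$, $\epsilon=0$ and $z\ne0$.

**Lemma 1.** *If there is no hidden perturbation of depth $L$, then $P$ calibrates $C$ in $L$ steps.*

*Proof.* Suppose that (1) fails for every $\gamma$. There are finitely many policies of depth $L$. So for one of them there are $C_j\ne C$, $b_j$ and $b'_j$ for which the left side of (1) is $o(\epsilon_j)$, where $\epsilon_j=\|C_j-C\|\le2$. Put

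$$\Delta^{(j)}=(C_j-C)/\epsilon_j,\qquad x^{(j)}=b_j,\qquad z^{(j)}=(b'_j-b_j)/\epsilon_j.$$

Then $z^{(j)}_w\mathbf 1\to0$ for all $|w|\le L$. This remains true after dividing $(x^{(j)},z^{(j)})$ by its $\ell_1$ norm, which is at least 1. A subsequential limit satisfies conditions 1 and 2 and has $(x,z)\neq0$. If its $\epsilon$ is positive, then $z^{(j)}$ was bounded, so $x\ne0$. Hence condition 3 holds too. ∎

Below we pass to subsequences freely and omit the sequence index.

### 4.2 Proof of Theorem 1

**Step 1: the vectors $x_w$ span.** Since $C$ has rank $n$, the $D_y$ span all diagonal matrices. Let $x\ne0$ be complex. The span of the $xD_y$ contains a coordinate row vector $e_i$, and $e_iP_0$ is positive. Hence the vectors $xD_yP_0D_{y'}P_0$ span $\mathbb C^n$.

By compactness of the unit sphere, the following holds for all complex $\theta$ near 1: for every $\tau$ and every $x\ne0$, the vectors $x_w$ with $|w|=2$ span $\mathbb C^n$. By Chevalley's theorem, it holds for all but finitely many $\theta$. We discard the others.

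**Step 2: an algebraic system.** Consider a hidden perturbation of depth 4. For $|w|\le3$, the conditions $z_{wy}\mathbf 1=0$ read

$$x'_w\Delta+z_wC=0.$$

If $x=0$ and $\epsilon=0$, this gives $z=0$, which is excluded. So $x\ne0$. With a right inverse $C^\dagger$ of $C$, we get

$$z_w=-x'_w\Delta C^\dagger,\qquad x_w=x'_wJ,\qquad J:=I+\epsilon\Delta C^\dagger.$$

By Step 1, $J$ is invertible. Thus $z_w=x_wX$ for all $|w|\le3$, where $X=-J^{-1}\Delta C^\dagger$. Step 1 also gives $X\mathbf 1=0$. Substituting in (4) yields

$$x_w\big[(\Delta_y+XD'_y)P_\theta(a)-D_yP_\theta(a)X\big]=0\qquad(|w|=2,\ y\in Y,\ a=\tau(wy)). \tag{5}$$

Suppose that hidden perturbations exist for infinitely many $\theta$. By Chevalley's theorem, for one fixed $\tau$, system (5) has complex solutions along a sequence $\theta\to1$, with $x\ne0$, $\Delta\neq0$, $\Delta\mathbf 1=0$ and $X\mathbf 1=0$. We show that this is impossible.

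**Step 3: the limit.** Normalize $x$ to a unit vector. The $x_w$ with $|w|=2$ converge to a spanning family, and every $P_\theta(a)$ converges to $P_0$. Multiplying (5) by $P_\theta(a)^{-1}$ therefore gives

$$\big\|\Delta_y+XD'_y-D_yP_0XP_0^{-1}\big\|\le o(1)\,\|X\|. \tag{6}$$

In particular $X\neq0$, since otherwise $\Delta=0$. The substitution $(\epsilon,\Delta,X)\mapsto(\epsilon/s,s\Delta,sX)$ preserves the system. So we may assume that $X\to\bar X$, with $\|\bar X\|=1$ and $\bar X\mathbf 1=0$.

Summing the matrices in (6) over $y$ shows that $\bar X$ commutes with $P_0$. Put $M=I+\epsilon X$. Since $\Delta_y+XD'_y=M\Delta_y+XD_y$, relation (6) gives

$$M_{il}\,\Delta_{ly}\ \longrightarrow\ \bar X_{il}\,(C_{iy}-C_{ly})\qquad\text{for all } i,l,y.$$

Fix $l$ and view both sides as matrices indexed by $(i,y)$. The left side has rank at most one. The differences between row $l$ of $C$ and its other rows are linearly independent. Hence column $l$ of $\bar X$ has at most one nonzero off-diagonal entry. Moreover,

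$$\bar X_{il}\ne0,\ i\ne l\quad\Longrightarrow\quad M_{i'l}/M_{il}\to0\ \text{ for all } i'\ne i. \tag{7}$$

If $\epsilon\to0$, then $M\to I$, and (7) with $i'=l$ forces $\bar X$ to be diagonal. Then $\bar X\mathbf 1=0$ gives $\bar X=0$, a contradiction.

Otherwise we may assume that $1/\epsilon\to\lambda\in\mathbb C$. Then $M/\epsilon\to\bar M=\lambda I+\bar X$. This matrix is nonzero because $\bar X$ is not scalar. By (7), each of its columns has at most one nonzero entry. Its column space is thus a nonzero coordinate subspace. That subspace is invariant under the positive matrix $P_0$, so it is $\mathbb C^n$.

It follows that $\bar M$ has exactly one nonzero entry in each row and column. Since $\bar M\mathbf 1=\lambda\mathbf 1$, it is $\lambda$ times a permutation matrix, which commutes with $P_0$. Hence $\bar M=\lambda I$ and $\bar X=0$, again a contradiction. Lemma 1 completes the proof. ∎

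### 4.3 Proof of Theorem 2

Without full rank, the matrix $X$ of the previous proof may depend on the history. We first reduce the policy to one with finite memory.

A *finite controller* is a finite set of nodes which assigns to each node $q$ and observation $y$ an action $\alpha(q,y)$ and a next node $qy$. A *loop* at $q$ is a word, possibly empty, that leads from $q$ back to $q$. Let $H=\{(x,z):z\mathbf 1=0\}$.

**Lemma 2.** *There are $L$ and $L'$, depending only on $n,m,k$, with the following property. Let $G_{y,a}$ be any linear maps of $\mathbb R^{2n}$. Suppose that some policy keeps a vector $v$ in $H$ along all words of length at most $L$. Then there are a finite controller with at most $L'$ nodes and subspaces $V_q\subseteq H$, one of which contains $v$, such that*

$$V_q\,G_{y,\alpha(q,y)}\subseteq V_{qy}\qquad\text{for all }q,y.$$

*Proof.* Let $W_\ell$ be the set of vectors that some policy keeps in $H$ along all words of length at most $\ell$. It is a union of at most $g(\ell)=m^{k+\dots+k^\ell}$ subspaces, one for each policy. Also $W_{\ell+1}\subseteq W_\ell$, and

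$$W_{\ell+1}=\{v\in H:\ \text{for each }y\text{ there is }a\text{ with }vG_{y,a}\in W_\ell\}. \tag{8}$$

So the sequence is constant once two consecutive terms agree.

Recall that a real subspace contained in a finite union of subspaces lies in one of them. Record the numbers of maximal subspaces of $W_\ell$ of dimensions $2n,2n-1,\dots,0$. Each number is at most $g(\ell)$.

If $W_{\ell+1}\ne W_\ell$, this record decreases lexicographically. To see this, take the largest dimension in which the two lists of maximal subspaces differ. A maximal subspace of $W_{\ell+1}$ of that dimension lies in a maximal subspace of $W_\ell$. The latter cannot be larger, since it would then belong to both lists. So in that dimension the new list is a proper subset of the old one.

The decreasing sequences of records that obey the bounds $g(\ell)$ form a finitely branching tree with no infinite branch. By König's lemma, this tree is finite. Hence $W_{L+1}=W_L$ for some $L=L(n,m,k)$.

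Let the $V_q$ be the maximal subspaces of $W_L$, and put $L'=g(L)$. By (8), for each $y$, the space $V_q$ is covered by the finitely many subspaces $\{v:vG_{y,a}\in V_{q'}\}$. It lies in one of them, which defines $\alpha(q,y)$ and $qy$. ∎

For a finite controller, write $P_{q,y}=P_\theta(\alpha(q,y))$ and $F_{q,y}=D_yP_{q,y}$. At $\theta=1$ the actions are irrelevant. There we write $F_y=D_yP_0$ and $F'_y=D'_yP_0$, with products $F_w$ and $F'_w$ along words.

Since $C$ has two different rows, some $D_y$ is not scalar. Let $B$ be a level set of its diagonal. Then $E_B$ is a polynomial in this $D_y$. By (S1), $P_0$ and $D_1,\dots,D_k$ generate all matrices.

**Lemma 3.** *Fix a strongly connected finite controller. For $\theta=1$, and for all but finitely many $\theta$, every $F_{q,y}$ is invertible and the products of these matrices along the loops at any given node span all $n\times n$ matrices.*

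*Proof.* Both properties are certified by determinants that are polynomials in $\theta$. It therefore suffices to treat $\theta=1$, where invertibility is clear.

Let $U\ne0$ be a complex space of row vectors that is invariant under the loops at a node $q_0$. For each node $q$, fix a word $v(q)$ leading from $q$ to $q_0$. If $w$ leads from $q_0$ to $q$, then $UF_wF_{v(q)}=U$. So $UF_w$ depends only on $q$, and the family $\mathcal U=\{UF_w\}$ is finite.

Each $F_y$ permutes $\mathcal U$. So does $F_yF_1^{-1}=D_yD_1^{-1}$, and some power of it fixes every member. A diagonal matrix with positive diagonal is a polynomial in any of its positive powers. Thus every member of $\mathcal U$ is invariant under each $D_yD_1^{-1}$. It is then invariant under their sum $D_1^{-1}$, and hence under each $D_y$. Consequently $\mathcal U=\{UP_0^t:t\ge0\}$, and $UP_0^\ell=U$ for some $\ell\geq1$.

The sum and the intersection of the members of $\mathcal U$ are invariant under $P_0$ and all $D_y$. Each is therefore $0$ or $\mathbb C^n$. The sum is $\mathbb C^n$ and $P_0\mathbf 1=\mathbf 1$, so $U$ contains a vector $u$ with $u\mathbf 1=1$. The vectors $uP_0^{\ell t}\in U$ converge to the stationary distribution of $P_0$. That distribution thus lies in every member of $\mathcal U$. The intersection is nonzero, so $U=\mathbb C^n$. Burnside's theorem finishes the proof. ∎

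Take $L,L'$ from Lemma 2. There are finitely many strongly connected controllers with at most $L'$ nodes. We discard the finitely many $\theta$ at which Lemma 3 fails for one of them.

**Step 1: an algebraic system.** Consider a hidden perturbation of depth $L$, and apply Lemma 2 to $(x,z)$. Follow a word into a closed strongly connected set of nodes, and restrict the controller to that set. Condition 3 persists along the way, because the $F_{q,y}$ are invertible.

By (4), the pair $(-\epsilon z,z)$ is mapped to $(-\epsilon zF_{q,y},zF_{q,y})$. So the space $\{z:(-\epsilon z,z)\in V_q\}$ is invariant under the loops at $q$. It annihilates $\mathbf 1$, and hence it is zero by Lemma 3. This rules out the second alternative in condition 3. It also shows that $(x,z)\mapsto x+\epsilon z$ is injective on $V_q$, so $\dim V_q\le n$.

The projection of $V_q$ to the first component is nonzero at one node, and hence at all nodes. It is invariant under loops, so it is $\mathbb R^n$. Therefore $V_q=\{(x,xX_q):x\in\mathbb R^n\}$ for matrices $X_q$ satisfying

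$$(\Delta_y+X_qD'_y)P_{q,y}=D_yP_{q,y}X_{qy},\qquad X_q\mathbf 1=0. \tag{9}$$

The matrices $M_q=I+\epsilon X_q$ are invertible, by the injectivity just shown. Equation (9) implies

$$M_qD'_yP_{q,y}=D_yP_{q,y}M_{qy},\qquad M_q\mathbf 1=\mathbf 1. \tag{10}$$

Suppose that hidden perturbations exist for infinitely many $\theta$. By Chevalley's theorem, for one fixed controller, system (9) has complex solutions along a sequence $\theta\to1$, with $\Delta\ne0$, $\Delta\mathbf 1=0$ and all $M_q$ invertible. Rescaling as in Section 4.2, we may assume that $\Delta\to\bar\Delta$ with $\|\bar\Delta\|=1$.

**Step 2: $\epsilon$ is bounded.** Suppose that $|\epsilon|\to\infty$, and choose $y$ with $\bar\Delta_y\ne0$. Repeating the observation $y$ leads the controller into a cycle, of length $\ell$ say. By (10), the product of the $D'_yP_{q,y}$ around this cycle is similar to the product of the $D_yP_{q,y}$. Its eigenvalues are therefore bounded. Dividing by $\epsilon^\ell$ and passing to the limit shows that $\bar\Delta_yP_0$ is nilpotent.

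Let $\Sigma$ be the support of the diagonal of $\bar\Delta_y$. Among the principal minors of $\bar\Delta_yP_0$ of order $|\Sigma|$, exactly one is nonzero, namely the one indexed by $\Sigma$. Their sum is, up to sign, a non-leading coefficient of the characteristic polynomial. This contradicts nilpotency. So we may assume that $\epsilon$ converges.

**Step 3: the $X_q$ are bounded.** Otherwise, divide (9) by $\max_q\|X_q\|$ and pass to the limit. We obtain matrices $\bar X_q$, not all zero, with

$$\bar X_qF'_y=F_y\bar X_{qy},\qquad \bar X_q\mathbf 1=0.$$

The column space of $\bar X_q$ is invariant under $F_w$ for every loop $w$ at $q$. By Lemma 3, a nonzero $\bar X_q$ must be invertible. This contradicts $\bar X_q\mathbf 1=0$.

**Step 4: there is no solution at $\theta=1$.** By Steps 2 and 3, we obtain a solution of (9), and hence of (10), at $\theta=1$ with $\Delta\ne0$.

From (10) we have $M_qF'_w\mathbf 1=F_w\mathbf 1$ for all $w$. The vectors $F_w\mathbf 1$ span $\mathbb C^n$. So $M_q$ is invertible, and the vectors $F'_w\mathbf 1$ span as well.

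By (9), every word maps $(x,xX_q)$ into $H$. The maps (4) no longer depend on the action, so we may subtract this statement for two nodes $q,q'$. This gives $x(X_q-X_{q'})F'_w\mathbf 1=0$ for all $x$ and $w$. Hence all $X_q$ equal one matrix $X$.

Summing (9) over $y$ gives $XP_0=P_0X$. Cancelling $P_0$ in (9) then gives

$$\Delta_y+XD'_y=D_yX.$$

If $\epsilon=0$, then $\Delta_y=D_yX-XD_y$ has zero diagonal, so $\Delta=0$.

If $\epsilon\ne0$, then $M=I+\epsilon X$ commutes with $P_0$ and satisfies $M^{-1}D_yM=D'_y$ for all $y$. Since $E_B$ is a polynomial in one of the $D_y$, the matrix $M^{-1}E_BM$ is a diagonal projection $E_{B'}$ with $|B'|=|B|$. Moreover, $\operatorname{tr}(E_{B'}P_0)=\operatorname{tr}(E_BP_0)$. By (S2), $B'=B$. By (S1), $M$ is then scalar, so again $\Delta=0$.

Both cases are contradictions, and Lemma 1 completes the proof. ∎

### 4.4 Proof of Theorem 3

Let $u$ be a column vector with distinct entries in $(0,1)$, and let $\nu$ be a positive distribution. Put

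$$P_0=I-\operatorname{diag}(u)+u\nu.$$

This matrix is stochastic and positive. Its principal minor indexed by $B$ is

$$\prod_{i\in B}(1-u_i)\cdot\Big(1+\sum_{i\in B}\frac{u_i\nu_i}{1-u_i}\Big)>0.$$

For (S1), write $E=E_B$ and $\bar E=I-E$. The generated algebra contains $EP_0\bar E=Eu\nu\bar E$ and $\bar EP_0E=\bar Eu\nu E$. Their two products are positive multiples of $Eu\nu E$ and $\bar Eu\nu\bar E$. The algebra thus contains $u\nu$, and hence $\operatorname{diag}(u)$. It then contains all diagonal matrices and, since $u\nu$ is positive, all matrix units.

For (a), take $\nu$ uniform and $u_i=2^{-i}$. The diagonal entries are $1-(1-1/n)2^{-i}$, so (S2) follows from the uniqueness of finite binary expansions.

For a prescribed $\pi$, take $\nu_i=\pi_iu_i/(\pi u)$, so that $\pi P_0=\pi$. Let $B\neq B'$ have equal size, and let $\xi$ be the indicator of $B$ minus that of $B'$. Then

$$(\pi u)\big[\operatorname{tr}(E_{B'}P_0)-\operatorname{tr}(E_BP_0)\big]=\sum_{i<j}(\xi_i\pi_j+\xi_j\pi_i)\,u_iu_j.$$

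This polynomial in $u$ vanishes identically only if $\xi_i/\pi_i=-\xi_j/\pi_j$ for all $i\ne j$. That forces $n=2$ and $\pi$ uniform. In all other cases, almost every $u$ gives a separating $P_0$.

Each set of dynamics in (b) is therefore a convex polytope containing a point $(P_0,\dots,P_0)$ with $P_0$ separating. Fix $L$ as in Theorem 1 or 2. The dynamics that fail to calibrate $C$ in $L$ steps form a semialgebraic, hence measurable, set. Every segment from $(P_0,\dots,P_0)$ meets this set in finitely many points. Integration in polar coordinates shows that it has measure zero. ∎

### 4.5 Proof of Theorem 4

The constants $K,c>0$ may change from line to line, but never depend on the policy, $T$ or $r$. By conditioning on the seed, we may take the policy to be deterministic. Any initial distribution is bounded entrywise by $\mu/\min_i\mu_i$, so we may take $s_0\sim\mu$. By enlarging $K$, we may assume $T\ge L$ and $Tr^2\ge1$.

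Let $d=n(k-1)$ be the dimension of the polytope $\mathcal C$ of sensors. Let $Z_t(C')$ be the likelihood ratio of $C'$ to $C$ after $t$ observations, and put $Z_t(\mathcal B)=\int_{\mathcal B}Z_t\,dp_0$. Then $p_T(\mathcal B)=Z_T(\mathcal B)/Z_T(\mathcal C)$.

**The numerator.** Let $\mathcal B$ lie within distance $\gamma r/(2L)$ of a sensor $C_1$ with $\|C_1-C\|\ge r$. Given the past, the next $L$ observations $w$ have a law $p=\mathbb P^{\tau,L}_{C,b}$. We have

$$Z_{t+L}(\mathcal B)=Z_t(\mathcal B)\,\nu(w)/p(w),$$

where $\nu$ is a mixture of laws $\mathbb P^{\tau,L}_{C',b'}$ with $C'\in\mathcal B$.

Replacing $C'$ by $C_1$, one step at a time, changes each of these laws by at most $L\|C'-C_1\|\le\gamma r/2$ in $\ell_1$. The resulting mixture has the form $\mathbb P^{\tau,L}_{C_1,b''}$, by linearity in the initial distribution. So (1) gives $\|\nu-p\|_1\ge\gamma r/2$, and

$$\sum_w\sqrt{\nu(w)p(w)}\le e^{-\|\nu-p\|_1^2/8}\le e^{-\gamma^2r^2/32}.$$

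We apply this to each full block of $L$ steps, and bound the corresponding sum for the last partial block by 1. This gives

$$\mathbb E\sqrt{Z_T(\mathcal B)}\le\sqrt{p_0(\mathcal B)}\;e^{-cTr^2}.$$

The shell $\{r\le\|C'-C\|<2r\}$ has prior mass at most $Kr^d$ and is a union of at most $K$ such sets. Let $\mathcal A_r=\{\|C'-C\|\ge r\}$. Summing over dyadic shells yields

$$\mathbb E\sqrt{Z_T(\mathcal A_r)}\le K\sum_{j\ge0}(2^jr)^{d/2}e^{-cT4^jr^2}\le KT^{-d/4}e^{-cTr^2/2}. \tag{11}$$

**The denominator.** For nonzero nonnegative vectors with the same support, let

$$h(u,v)=\max_{i,j}\log\frac{u_iv_j}{u_jv_i},$$

where $i,j$ range over the support. Birkhoff's theorem [18] states that for a positive matrix $P$ there is $\lambda<1$ with $h(uP,vP)\le\lambda h(u,v)$.

Let $\rho=\|C'-C\|$ be below a small constant $\rho_0$, and write $b_t,b'_t$ for the beliefs under $C,C'$. Their entries are bounded below. Since $C$ has no zero column, so are the entries of $b'_tD_yP(a)$. Replacing $D_y$ by $D'_y$ changes those entries by at most $\rho$. Multiplication by $D_y$ does not increase $h$, so

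$$h(b_{t+1},b'_{t+1})\le\lambda\,h(b_t,b'_t)+K\rho.$$

Hence $h(b_t,b'_t)\le K\rho$ for all $t$. The predictions $p=b_tC$ and $p'=b'_tC'$ are thus bounded below and differ by at most $K\rho$. It follows that $\sum_yp_y^2/p'_y\le1+K\rho^2$, and therefore

$$\mathbb E[1/Z_T(C')]\le(1+K\rho^2)^T.$$

The ball of radius $\rho_0T^{-1/2}$ about $C$ has prior mass at least $cT^{-d/2}$. Jensen's inequality on this ball gives

$$\mathbb E[1/Z_T(\mathcal C)]\le KT^{d/2}. \tag{12}$$

Finally, $p_T(\mathcal A_r)\le p_T(\mathcal A_r)^{1/4}$. By the Cauchy–Schwarz inequality, (11) and (12),

$$\mathbb E\,p_T(\mathcal A_r)\le\Big(\mathbb E\sqrt{Z_T(\mathcal A_r)}\Big)^{1/2}\Big(\mathbb E[1/Z_T(\mathcal C)]\Big)^{1/4}\le Ke^{-cTr^2}.$$

Integrating this tail and applying Jensen's inequality gives the bound for $\hat C_T$. ∎

### 4.6 Proof of Theorem 5

Let $\eta>0$ be a lower bound on all entries of $\mu$ and of the $P(a)$. Let $V_N(b;C_1)$ be the optimal $N$-step expected reward for a sensor $C_1$. It is a maximum of linear functions of $b$, so it is convex. Let $\omega_N$ be its maximum minus its minimum, and let $b^*$ be a minimizer.

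Every belief after a transition can be written as $\eta b^*+(1-\eta)b''$ with $b''$ a distribution. By convexity, $V_N$ at such a belief exceeds its minimum by at most $(1-\eta)\omega_N$. The Bellman recursion gives $\omega_{N+1}\le1+(1-\eta)\omega_N$. Hence $\omega_N\le1/\eta$.

Suppose that $C_1$ has no zero column, and let $\tau$ be an optimal deterministic $N$-step policy for $(C_1,\mu)$. Every observation history has positive probability, so $\tau$ is optimal after every history. For a history $w$ of length $t$, let $b_w$ be the belief and $v_w(s)$ the expected remaining reward from state $s$. Then

$$v_w(s)\le\max V_{N-t},\qquad \sum_s b_w(s)v_w(s)\ge\min V_{N-t},\qquad b_w(s)\ge\eta.$$

For fixed $t$, all values $v_w(s)$ therefore lie in one interval of length $\eta^{-2}$.

Changing the initial distribution thus changes the reward of $\tau$ by at most $\eta^{-2}$. Next, replace $C_1$ by another sensor $C_2$ at times $0,1,\dots,N-1$, in that order. Each replacement changes the reward by at most $(1+\eta^{-2})\|C_1-C_2\|$. So under $C_2$, from any initial distribution, $\tau$ earns at least

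$$V_N(\mu;C_1)-K-KN\|C_1-C_2\|. \tag{13}$$

Consider an epoch of length $N$ with posterior mean $\hat C$. This mean is positive, because the posterior has a density. Applying (13) with $(C_1,C_2)=(C,\hat C)$ bounds $V_N(\mu;\hat C)$ from below. Applying it with $(C_1,C_2)=(\hat C,C)$ then shows that, given the past, the controller earns at least

$$V_N(\mu;C)-2K-2KN\|\hat C-C\|.$$

No policy earns more than $V_N(\mu;C)+1/\eta$ in the epoch. Epoch $j\geq0$ starts at time $2^j-1$ and has length at most $2^j$. By Theorem 4, its expected loss is $O(2^{j/2})$. Summing over $2^j\le T$ gives $O(\sqrt T)$. ∎

## 5 Examples

Three examples show the limits of these results.

**Exceptional dynamics exist, and they depend on the sensor.** The dynamics (2) are positive, so they have the form (3) for any $P_0$ and any small enough $\theta>0$. Exceptional values of $\theta$ therefore do occur.

Moreover, in (2) the matrix $\frac12(P(1)^{-1}+P(2)^{-1})$ has eigenvalues $1$ and $5/2$. For all nearby dynamics it has a left eigenvector $b$ near $(\frac12,\frac12)$, with eigenvalue 1 and $b\mathbf 1=1$. Put

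$$C_{iy}=\frac{(bP(y)^{-1})_i}{2b_i}.$$

This is a positive invertible sensor with $bD_yP(y)=b/2$. The policy $a_t=y_t$ again turns its output into fair coin flips. So on an open set of dynamics, some invertible sensor can be hidden. The null set in Theorem 3 cannot be chosen independently of $C$.

**Two different rows are necessary.** Let $C$ be positive with all rows equal, and let $P$ be arbitrary. Repeat one action, starting from a stationary distribution $\pi$ of that action. Choose $\Delta\ne0$ with $\Delta\mathbf 1=0$ and $\pi\Delta=0$. The laws under $C$ and $C+\epsilon\Delta$ differ by $O(\epsilon^2)$, so (1) fails for every $L$. Among positive sensors, the condition in Theorem 2 is thus necessary and sufficient.

**The dynamics must be known.** Let $m\ge k$, let $P$, $C$ and $b$ be positive, and use the policy $a_t=y_t$. For $M$ near $I$ with $M\mathbf 1=\mathbf 1$, each matrix $M^{-1}D_yP(y)M$ is positive. It factors as $D'_yP'(y)$, where $C'=M^{-1}C$ is a sensor and $P'(y)$ is stochastic. The models $(P,C,b)$ and $(P',C',bM)$ produce the same observation law. If $C$ has two different rows, $M$ can be chosen so that $C'\ne C$. With unknown dynamics, this policy therefore hides the sensor in every such instance.

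## 6 Conclusion and Future Work

Feedback can hide the observation noise of a known MDP. For every sensor of full row rank, and every positive sensor that depends on the state, this happens at only finitely many strengths of a fixed disturbance. At all other strengths, every policy identifies the sensor. For positive dynamics, the exact Bayesian method then learns it at the parametric rate, and control needs no exploration.

Several questions remain open. The constant $\gamma$ comes from compactness, and we do not show that it is inverse polynomial in $n$ for typical dynamics. We give no useful bound on the window length in Theorem 2. Sensors that are rank deficient and also have zero entries are not covered. Finally, Theorems 4 and 5 use exact inference and exact planning, and efficient algorithms with the same guarantees remain to be found.
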